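# A Short Proof of the HilOut Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first phase of the *HilOut* algorithm of Angiulli and Pizzuti approximates the top $n$ outliers of a $d$-dimensional data set by sorting shifted copies of it along a Hilbert curve. Their theorem bounds the error by the factor $k\epsilon_d$, where $\epsilon_d=2d^{1/t}(2d+1)$, $k$ is the number of neighbors and $L_t$ is the metric. In this paper a shorter, self-contained proof is given, with the smaller factor $2(d+1)kd^{1/t}$. Like the original proof, it needs $d$ to be even and the curve to be fine enough to separate the data points. For odd $d$ we show that the original $d+1$ shifts guarantee no finite factor, and that with $d+2$ shifts the same proof gives the factor $k\epsilon_d$.

## 1 Introduction

Outlier mining looks for the few points of a data set that lie far from the others. Angiulli and Pizzuti [1, 2] rank each point by its *weight*, the total distance to its $k$ nearest neighbors, and search for the $n$ heaviest points. Their algorithm *HilOut* estimates the weights from $d+1$ one-dimensional orderings of the data. The main theorem of [2] states that the $n$ points selected by its first phase have, rank by rank, at least $1/(k\epsilon_d)$ times the weight of the true outliers.

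In this paper we give a simpler proof of that theorem. The original proof surrounds each point with a ball, invokes a lemma of Chan [3] to make the point central in a grid cell, bounds the error of the point's estimate, and then compares two rankings through a permutation. We argue in the opposite direction, starting from the weight $W$ that a reported point is supposed to approach. The value $W$ fixes a single grid size. If the estimate of a point stays at least $W$, then every shifted grid of that size cuts the set formed by the point and its $k$ neighbors. Two of the cuts are parallel, so the set is wide, and its width is at most the weight of the point. No ball, centrality lemma or permutation is needed.

With $m$ shifts, where $m>d$ is odd, the argument gives the factor $2mkd^{1/t}$ for all $n$, $k$ and $1\le t\le\infty$, provided that the data points have distinct Hilbert values. For even $d$ and $m=d+1$ this is the theorem of [2], with a better constant. Under the same hypotheses, the version of *HilOut* that stores neighbors also achieves $4md^{1/t}$, which does not depend on $k$.

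The statement in [2] does not mention the parity of $d$ or the order of the curve, but its proof uses both. Its Lemma 2 assumes that $d$ is even, and its Lemma 3 needs the ordering to respect arbitrarily small cells. We show that for odd $d$ the statement is false as written, and that one more shift repairs it.

Section 2 reviews earlier work. Section 3 fixes the notation and proves two properties of the sorted lists. Section 4 recalls the algorithm and proves the theorem. Section 5, on which the proof does not depend, gives the counterexample for odd $d$.

## 2 Related Work

*Distance-based outliers* were introduced by Knorr and Ng [7]. Ramaswamy et al. [11] ranked points by the distance to the $k$-th neighbor. The weight and the algorithm studied here come from [1, 2], and the proof in [2] is the only earlier proof of the theorem that we know.

*Shifted grids* supply the geometry. Chan [3] proved that, for even $d$, one of $d+1$ diagonal shifts makes a given point central in its cell. Chan, Har-Peled and Jones [4, Lemma 3.7] state a two-point form with $2\lceil d/2\rceil+1$ shifts. Conde [5], extending a construction of Mei [10], proved the corresponding covering theorem for balls. The pigeonhole argument on parallel walls in Step 3 of our proof is taken from this line of work, and is closest to Conde's. Our counterexample starts from his observation that $d$ grids have a common boundary point.

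*Shifted space-filling curves* were applied to proximity problems by Lopez and Liao [9] and by Liao et al. [8]. The usual analysis encloses a ball around the query point in a cell, as in Goodrich and Simons [6, Appendix D]. This gives a cell of side up to $4d+4$ times the radius, and [2] uses centrality again to reach the constant $4d+2$.

Our contribution is the reduction to the pigeonhole step. We choose the scale from the target weight, count points above a threshold, and replace the ball by the neighbor set, whose diameter is at most the weight. The last change is what lets us discard centrality and still lower the constant.

## 3 Definitions

### 3.1 Defining outliers

Let $\mathbf{DB}\subset[0,1]^d$ be a set of $N$ points, and let $1\le k<N$ and $1\le n\le N$. We write $\mathrm d_t$ for the $L_t$ distance, $1\le t\le\infty$, with $d^{1/\infty}=1$. A cube of side $r$ has diameter $d^{1/t}r$.

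**Definition 1 (Weight)** For $p\in\mathbf{DB}$, list the other data points as $nn_1(p),nn_2(p),\dots$ by nondecreasing distance from $p$, and put $\delta_s(p)=\mathrm d_t(p,nn_s(p))$. The *weight* of $p$ is $\omega_k(p)=\delta_1(p)+\dots+\delta_k(p)$.

Let $W_1\ge\dots\ge W_N$ be the sorted weights, so that $0<W_i\le kd^{1/t}$. The $n$ heaviest points form the set $Out_k^n$.

**Definition 2 (Approximation)** A set of $n$ data points is an *$\epsilon$-approximation* of $Out_k^n$ if, for every $i\le n$, it contains at least $i$ points of weight at least $W_i/\epsilon$.

Equivalently, its $i$-th largest weight is at least $W_i/\epsilon$, which is the definition in [2].

### 3.2 Space-filling curves

Fix the number $m$ of shifts and put $v^{(j)}=(j/m,\dots,j/m)$ for $0\le j<m$. It is convenient to move the grid rather than the data.

**Definition 3 (Walls and cells)** Let $r\in\{2,1,\frac12,\frac14,\dots\}$. The *$j$-walls* of scale $r$ are the hyperplanes $x_c=ar-j/m$, with $1\le c\le d$ and $a\in\mathbb Z$. The *$j$-cells* of side $r$ are the cubes $\prod_c\,[a_cr-j/m,\ (a_c+1)r-j/m)$ with $a_c\in\mathbb Z$.

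Any two $j$-cells are nested or disjoint, and one $j$-cell of side $2$ contains all of $\mathbf{DB}$.

Let $\mathcal L_j$ be the list of the data points $p$, sorted by the position of $p+v^{(j)}$ on the Hilbert curve of order $h$ in $[0,2)^d$. By construction, this curve traverses each dyadic cube of side at least $2^{1-h}$ in one piece. We assume that $h$ is large enough that no list has ties. Smaller cells then hold at most one data point, and we obtain the only property of the curve that we use:

> **(H)** The data points of any $j$-cell are consecutive in $\mathcal L_j$.

### 3.3 Further definitions and properties

**Definition 4 (Walk)** A *gap* is a pair of consecutive points of $\mathcal L_j$. Its *size* is the side of the smallest $j$-cell containing both. The *walk* from $p$ starts with the block $\{p\}$. Each step extends the block by one position and *visits* the new point, crossing the smaller of the gaps at the two ends of the block. It goes right on a tie, and takes the only available direction at an end of the list.

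**Lemma 1** *The walk from $p$ visits all other data points of a $j$-cell $C\ni p$ before it leaves $C$.*

**Proof.** Suppose that the block lies in $C$ and misses a data point of $C$. By (H), the gap at one of its ends lies in $C$, so its size is at most the side of $C$. A gap with one point in $C$ and one outside has larger size, because $j$-cells are nested or disjoint. Hence the next step stays in $C$. $\square$

A $j$-cell containing $p$ is *explored* once the block includes all its data points. The *radius* $\rho$ of the walk is the distance from $p$ to the boundary of the largest explored cell. Faces on the surface of the cell of side $2$ are disregarded, as no data lie beyond them. Thus the block includes every data point closer to $p$ than $\rho$.

**Lemma 2** *Let $V\subseteq\mathbf{DB}\setminus\{p\}$ have at least $k$ points, including those visited by a walk from $p$ of radius $\rho$. Let $e_1\le\dots\le e_k$ be the $k$ smallest distances from $p$ to points of $V$. Then $\delta_s(p)\le e_s$, with equality if $e_s\le\rho$.*

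**Proof.** The inequality is clear. If $\delta_s(p)<e_s\le\rho$, then $nn_1(p),\dots,nn_s(p)$ all belong to $V$. This gives $e_s\le\delta_s(p)$, a contradiction. $\square$

## 4 Algorithm

We recall the first phase of *HilOut* from [2, Section 4], with evident misprints corrected. It keeps two numbers $lb(p)$ and $ub(p)$ for each point, initially $0$ and $\infty$, and a threshold $\omega^*$, initially $0$. It runs in rounds $j=0,\dots,m-1$, where $m=d+1$ in [2]. A round consists of the following procedures.

**Hilbert.** The list $\mathcal L_j$ is built, and the number $N^*$ of points with $ub\ge\omega^*$ is counted.

**Scan.** The points are treated in turn. If $ub(p)<\omega^*$ or $lb(p)=ub(p)$, the bounds of $p$ are left unchanged. Otherwise a quick estimate is made: $k$ times the distance from $p$ to the farthest vertex of a $j$-cell holding $p$ and $k$ other data points. If the estimate is below $\omega^*$, it becomes $ub(p)$. If not, *InnerScan* is called. After each point, $\omega^*$ is raised to the $n$-th largest lower bound seen in the round, if that value exists and is larger.

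**InnerScan.** This procedure walks from $p$ and keeps the set $NN$ of the $k$ nearest points met, at distances $e_1\le\dots\le e_k$. In the version *no-HilOut*, the set $NN$ starts empty. In *nn-HilOut* it is carried over from earlier rounds. The walk is allowed $2kN/N^*\ge 2k$ steps, or the whole list if $p$ belongs to the set $TOP$ defined below. Unless the list runs out, it is cut short only when $NN$ is full and either $\sum_s e_s<\omega^*$ or $e_k\le\rho$. Finally,

$$ub(p):=\min\Big(ub(p),\sum_{s} e_s\Big),\qquad lb(p):=\max\Big(lb(p),\sum_{s:\,e_s\le\rho}e_s\Big).$$

At the end of a round, $OUT$ holds the $n$ points with the largest $ub$, and $WLB$ holds the $n$ points with the largest $lb$. Their union is the set $TOP$ of the next round; initially $TOP$ is empty. The phase ends before the last round only if $lb=ub$ for every point of $OUT$. Its result is $OUT$.

The quick estimate is at least $\omega_k(p)$. Together with Lemma 2, this shows that at all times

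$$lb(p)\le\omega_k(p)\le ub(p)\qquad\text{and}\qquad\omega^*\le W_n. \tag{1}$$

The second claim follows from the first, since $n$ points have $lb\ge\omega^*$. Note also that $ub(p)$ never increases.

### 4.1 Approximation error

**Theorem 1** *Let $m>d$ be odd, and let the lists $\mathcal L_j$ have no ties. Then the first phase of either version of HilOut returns a $2mkd^{1/t}$-approximation of $Out_k^n$. In particular, it returns a $k\epsilon_d$-approximation when $d$ is even and $m=d+1$, and when $d$ is odd and $m=d+2$.*

**Proof.** Fix $i\le n$ and put $W=W_i$. By (1), at least $i$ data points end with $ub\ge W$, and hence so do at least $i$ points of $OUT$. Let $p$ be any of the latter. It suffices to show that $\omega_k(p)\ge W/(2mkd^{1/t})$, and we may assume that $\omega_k(p)<W$.

*Step 1: no shortcut applies to $p$.* Throughout the run we have $ub(p)\ge W\ge\omega^*$ and $ub(p)>\omega_k(p)$. Skipping $p$, accepting its quick estimate, cutting its walk short, or ending the phase early would each leave $ub(p)<\omega^*$ or $ub(p)=\omega_k(p)$. (For the stop at $e_k\le\rho$, this is Lemma 2.) So all $m$ rounds are run, and each walks at least $k$ steps from $p$. In each round, the distances from $p$ to the first $k$ points visited sum to at least $\sum_s e_s\ge W$.

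*Step 2: every grid cuts the neighbor set.* Let $S=\{p,nn_1(p),\dots,nn_k(p)\}$, and let $r$ be the power of two with

$$r<\frac{W}{kd^{1/t}}\le 2r .$$

Then $r<1$. Suppose that a $j$-cell of side $r$ contained $S$. By Lemma 1 it would contain the first $k$ points visited in round $j$, and their distances from $p$ would sum to at most $kd^{1/t}r<W$. This contradicts Step 1. So for every $j$, some $j$-wall $x_c=\alpha$ of scale $r$ cuts $S$: one point of $S$ has $x_c<\alpha$ and another has $x_c\ge\alpha$.

*Step 3: two cuts are parallel.* Since $m>d$, two of these $m$ walls use the same coordinate $c$. Write them as $x_c=ar-j/m$ and $x_c=a'r-j'/m$, with $j\ne j'$. The distance between them is

$$\frac rm\,\Big|(a-a')m-\frac{j-j'}{r}\Big| .$$

The last factor is an integer. It is nonzero, because $1/r$ is a power of two and the odd number $m$ does not divide $j-j'$. Thus the walls are at least $r/m$ apart. Take $q\in S$ below the lower wall and $q'\in S$ on or above the upper one. As $q$ and $q'$ are distinct points of $S$,

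$$\omega_k(p)\ \ge\ \mathrm d_t(p,q)+\mathrm d_t(p,q')\ \ge\ q'_c-q_c\ >\ \frac rm\ \ge\ \frac{W}{2mkd^{1/t}} .$$

This proves the first claim. The second follows because $m\le 2d+1$ in both cases. $\square$

The theorem extends to coarse curves. If ties occur, (H) still holds for cells of side at least $2^{1-h}$. Admit only those cells, and put $\rho=0$ when none is explored. The proof is then unchanged provided that $W_n>kd^{1/t}2^{1-h}$, since this forces $r\ge2^{1-h}$.

### 4.2 Stored neighbors

When $NN$ is carried over, the same argument can be applied to one neighbor at a time.

**Corollary 1** *Let $m>d$ be odd, and let the lists $\mathcal L_j$ have no ties. Then the first phase of nn-HilOut returns a $4md^{1/t}$-approximation of $Out_k^n$.*

**Proof.** Take $W$ and $p$ as above, with $\omega_k(p)<W$, so that Step 1 applies. Let $e_1\le\dots\le e_k$ be the final distances in $NN$. Then $\sum_s e_s\ge W$.

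Fix $s\le k$, and let $r<1$ be the power of two with $r<e_s/d^{1/t}\le2r$. Since $NN$ keeps the nearest points met in any round, each round has a point at distance at least $e_s$ from $p$ among the first $s$ that it visits. By Lemma 1, no cell of side $r$ contains $\{p,nn_1(p),\dots,nn_s(p)\}$. As in Step 3, two points of this set are more than $r/m$ apart. Hence $2\delta_s(p)>r/m\ge e_s/(2md^{1/t})$. Summing over $s$ gives $\omega_k(p)\ge W/(4md^{1/t})$. $\square$

## 5 Odd Dimensions

We now show that the extra shift in Theorem 1 is necessary when $d$ is odd.

**Proposition 1** *Let $d$ be odd, $m=d+1$ and $k=n=1$. For every $K>1$ there is a data set on which neither version of the first phase returns a $K$-approximation, even when the lists have no ties.*

**Proof.** Write $m=2^b\mu$ with $\mu$ odd. Then $b\ge1$, so $\mu\le d$. Let $r\le2^{-b}$ be a small power of two. Every $j/m$ is a multiple of $r/\mu$, and so is the position of every wall of scale $r$.

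Call $z$ an *anchor* if $z_c\equiv cr/\mu\pmod r$ for $c=1,\dots,d$. Since $\mu\le d$, an anchor lies on a $j$-wall of scale $r$ for every $j$. Put $\mathbf u=(1,\dots,1)/d^{1/t}$. For every $j$, the $j$-cell of side $r$ containing an anchor $z$ contains $z+\lambda\mathbf u$ for $0\le\lambda<r/\mu$, and for no $\lambda<0$.

Let $w=r/(4\mu)$ and $0<\eta<w/(2K)$. The data set consists of the following groups:

- $2m+1$ *decoy* anchors $z$, each accompanied by $z-\eta\mathbf u$, $z+2w\mathbf u$ and $z+(2w+\eta)\mathbf u$;
- one anchor $z^*$, accompanied by $z^*+w\mathbf u$, $z^*+(w+\eta)\mathbf u$ and $z^*+(w+2\eta)\mathbf u$;
- the center $y$ of a $0$-cell of side $r$, accompanied by $y+\eta\mathbf u$.

For small $r$, the groups can be placed in $(0,1)^d$ at mutual $L_\infty$ distances greater than $r$. Then $z^*$ has weight $w$, and every other point has weight $\eta<w/K$. It suffices to show that no round ends with $z^*\in OUT$.

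We show by induction that each round starts with $lb(z^*)=0$ and $z^*\notin TOP$. This holds in round $0$. Assume it holds up to the current round. As long as $lb(z^*)=0$, we have $\omega^*\le\eta$. Hence $N^*=N$, no quick estimate is accepted, and walks from points outside $TOP$ have at most two steps. Lemma 1 now gives three facts.

- The walk from $z^*$ visits only its companions and misses at least one of them. So $ub(z^*)<2w$, and the largest explored cell has side less than $r$. The anchor $z^*$ lies on the boundary of that cell, so $\rho=0$ and $lb(z^*)$ stays $0$.
- The walk from a decoy $z\notin TOP$ visits only $z+2w\mathbf u$ and $z+(2w+\eta)\mathbf u$. At most $2m$ points ever belong to $TOP$, so some decoy still has $ub\ge2w$. Hence $z^*\notin OUT$.
- In round $0$, the walk from $y$ explores its cell of side $r$ and sets $lb(y)=\eta>0$. Hence $z^*\notin WLB$.

This completes the induction, and the second fact proves the proposition. $\square$

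## 6 Conclusions

The approximation guarantee of *HilOut* follows from a single-scale argument: a point whose estimate stays large has its neighbor set cut by every grid, and two parallel cuts force its weight to be large. When the curve separates the data points, this proves the theorem of Angiulli and Pizzuti for even $d$, with the constant $2(2d+1)$ lowered to $2(d+1)$. For odd $d$ their bound fails with $d+1$ shifts and holds with $d+2$.
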